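\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{Time-Consistent Quasiconvex Maps and\\ Backward Equations with Local Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Brownian filtration, consider a normalized, regular, time-consistent family of conditional maps on bounded random variables. Suppose that the initial map is quasiconvex, strictly monotone and continuous under bounded a.s.\ convergence. We prove that every value process is a continuous semimartingale, and is the unique bounded solution of a backward stochastic differential equation with a driver convex in $z$ and a nondecreasing local time term. No cash additivity, domination or smoothness is assumed. The local time term cannot be omitted, and without quasiconvexity the semimartingale property can fail.
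\end{abstract}

\section{Introduction}

Quasiconvexity expresses the principle of diversification once cash additivity is given up \cite{CMMM}. Frittelli and Maggis \cite{FM} showed that a monotone, regular, lower semicontinuous quasiconvex conditional map has the form
\begin{equation}\label{FM}
\begin{gathered}
\pi_t(X)=\esssup_Q K_t(X,Q),\\
K_t(X,Q)=\essinf\{\pi_t(\xi)\mid \E_Q[\xi|\F_t]\ge \E_Q[X|\F_t]\}.
\end{gathered}
\end{equation}
This describes one date at a time, and they left time-consistent families $(\pi_t)$ for later study. For such a family the basic question is how $\pi_t(X)$ evolves with $t$. The model for an answer is the following theorem of Coquet, Hu, M\'emin and Peng.

\begin{theorem}[\cite{CHMP}, Theorem 7.1]\label{CHMP}
Let $\mathcal E$ be a filtration-consistent nonlinear expectation on $L^2(\F_T)$ in a Brownian filtration. Suppose that its conditional versions are cash additive and that $\mathcal E(X+X')-\mathcal E(X)\le\mathcal E^\mu(X')$, where $\mathcal E^\mu$ is the $g$-expectation with driver $\mu|z|$. Then there is a Lipschitz driver $g$ such that $Y_t=\mathcal E(X|\F_t)$ solves
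\[
Y_t=X+\int_t^Tg(s,Z_s)\,ds-\int_t^TZ_s\,dW_s .
\]
\end{theorem}

Peng \cite{Peng} removed cash additivity under Lipschitz domination. Other domination conditions are treated in \cite{HMPS,Zheng}. Delbaen, Peng and Rosazza Gianin \cite{DPR} dispensed with domination for convex cash additive maps, whose penalties they represent as time integrals; see also \cite{DHB}. Beyond cash additivity, risk measures are built from given equations in \cite{DR}, and are characterized through penalties and acceptance sets in \cite{FLRZ1,FLRZ2}. Law invariance \cite{KS}, or consistency with all sub-$\sigma$-algebras \cite{BDM}, leads to certainty equivalents. We know of no earlier result which derives an equation, or the semimartingale property, for general quasiconvex families.

We prove (Theorem \ref{main}) that quasiconvexity and continuity under bounded convergence can replace both cash additivity and domination. For a normalized, regular, strictly monotone, time-consistent family with these two properties, and for bounded $X$, the process $Y_t=\pi_t(X)$ is the unique bounded solution of
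\begin{equation}\label{BSDE}
Y_t=X+\int_t^Tg(s,Y_s,Z_s)\,ds+\LL_T(Y)-\LL_t(Y)-\int_t^TZ_s\,dW_s .
\end{equation}
Here $g$ is convex in $z$, and $\LL(Y)$ is the local time of $Y$ on a nonnegative measure which moves randomly in time. Neither $g$ nor this measure depends on $X$. The term $\LL$ is a measure valued version of the variance multiplier of Duffie and Epstein \cite{DE}. Equations with a prescribed, fixed measure or density were solved in \cite{DHO,BEO}.

The proof passes to a random convex scale $u_t$ in which duality yields an equation for $u_t(Y_t)$. The main difficulty is to return to $Y$. The It\^o--Wentzell formula would require two derivatives of $u_t$ and one of its volatility, and the axioms provide neither. The key Lemma \ref{key} shows that the volatility can be rough only where $u_t$ has much curvature. The curvature term has a definite sign and absorbs the roughness.

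Two examples explain the form of the result. In both,
\[
\pi_t(X)=\varphi^{-1}(\E[\varphi(X)|\F_t]),\qquad X=\varphi^{-1}(\bar W_T),
\]
where $\bar W$ is a real Brownian motion stopped on leaving $(-1,1)$. Thus $Y=\varphi^{-1}(\bar W)$.

\begin{enumerate}
\item \textit{Local time is needed.} Let $\varphi(x)=x+x^+$. All our assumptions hold, and $Y=\bar W-\frac12\bar W^+$. By Tanaka's formula the finite variation part of $Y$ is nonzero and singular. So $\pi$ is not a $g$-expectation for any $g$.
\item \textit{Quasiconvexity is needed.} Let $\varphi(x)=x|x|$. All our assumptions except quasiconvexity hold. But $|Y|=|\bar W|^{1/2}$ is not a semimartingale \cite{CJPS}, so $Y$ is not one.
\end{enumerate}

Section \ref{S2} states the theorem and its consequences. Section \ref{S3} derives the equation in the convex scale, and Section \ref{S4} proves the main results. The key lemma and the construction of the scale are in the Appendix.

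\section{The representation}\label{S2}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\F_t)$, and put $L^\infty_t=L^\infty(\F_t)$. Relations between random variables hold a.s. Those between integrands hold $dt\otimes d\PP$-a.e.

\begin{definition}
A family $\pi_t:L^\infty_T\to L^\infty_t$, $0\le t\le T$, with $\pi:=\pi_0$, is a \emph{quasiconvex expectation} if it satisfies:
\begin{description}
\item[(NOR)] $\pi_t(X)=X$ for $X\in L^\infty_t$;
\item[(REG)] $\pi_t(X\one_A+X'\one_{A^c})=\pi_t(X)\one_A+\pi_t(X')\one_{A^c}$ for $A\in\F_t$;
\item[(TC)] $\pi_s\circ\pi_t=\pi_s$ for $s\le t$;
\item[(MON)] $X\le X'$ and $\PP(X<X')>0$ imply $\pi(X)<\pi(X')$;
\item[(CON)] $\pi(X_n)\to\pi(X)$ if $(X_n)$ is uniformly bounded and $X_n\to X$ a.s.;
\item[(QCO)] $\pi(\lambda X+(1-\lambda)X')\le\pi(X)\vee\pi(X')$ for $\lambda\in[0,1]$.
\end{description}
\end{definition}

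By passing to subsequences, (CON) extends to bounded convergence in probability.

\begin{definition}
A \emph{driver} is a real function $g(\omega,t,y,z)$, measurable for the product of the predictable and Borel $\sigma$-algebras, convex in $z\in\R^d$ and zero at $z=0$. A \emph{scale} is an adapted field $u_t(y)$, c\`adl\`ag in $t$, convex and strictly increasing in $y\in\R$.
\end{definition}

For a scale, $u_t'$ is the right derivative and $u_t''$ is its Stieltjes measure. We put $\nu_t=-d(1/u_t')$, a nonnegative measure on $\R$. Fix a smooth even probability density $k$, positive exactly on $(-1,1)$, and let $k_\varepsilon(x)=k(x/\varepsilon)/\varepsilon$. For a bounded continuous semimartingale $Y$ we set
\begin{equation}\label{LT}
\LL_t(Y)=\lim_{\varepsilon\downarrow0}\frac12\int_0^t\Big(\int k_\varepsilon\big(u_s(Y_s)-u_s(y)\big)\,\nu_s(dy)\Big)u_s'(Y_s)^2\,d\langle Y\rangle_s ,
\end{equation}
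whenever the limit exists uniformly on $[0,T]$ in probability. If $u$ is $C^1$ and does not depend on time, the occupation formula gives
\[
\LL_t(Y)=\frac12\int L^y_t(Y)\,\frac{u''(dy)}{u'(y)},
\]
where $L^y(Y)$ is the local time of $Y$ at $y$.

\subsection{The representation theorem and its consequences}

\textbf{Standing assumption.} Except in Corollary \ref{CCE}, $(\pi_t)$ denotes a given quasiconvex expectation.

\begin{theorem}\label{main}
There are a scale $u$ and a driver $g$ with the following properties.
\begin{enumerate}
\item[(i)] Let $Y$ be any bounded continuous semimartingale, with martingale part $\int Z\,dW$. Then $\int_0^T|g(s,Y_s,Z_s)|\,ds<\infty$. The limit $\LL(Y)$ exists, does not depend on $k$, and is continuous and nondecreasing.
\item[(ii)] For every $X\in L^\infty_T$, the process $\pi_t(X)$ has a version which is a continuous semimartingale. It is the only bounded continuous semimartingale satisfying \eqref{BSDE}.
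\end{enumerate}
\end{theorem}

The driver is given by \eqref{driver} below, in terms of a jointly convex function. We do not characterize the pairs $(u,g)$ which occur.

The first consequence concerns conditional certainty equivalents, one of the motivating examples of \cite{FM}. It requires no regularity of the utility in the state. The concave case follows by a change of sign.

\begin{corollary}\label{CCE}
Let $U(\omega,y)$ be convex and strictly increasing in $y$, with $U(\cdot,y)\in L^1(\F_T)$ for every $y$. For $X\in L^\infty_T$ define $Y_t\in L^\infty_t$ by
\[
\E[U(Y_t)|\F_t]=\E[U(X)|\F_t].
\]
Then $Y$ has a continuous semimartingale version. In particular, let $\ell:\R\to\R$ be convex and strictly increasing, and let $\xi\in L_T^\infty$. Then the conditional shortfall risk $\rho_t\in L_t^\infty$, defined by $\E[\ell(-\xi-\rho_t)|\F_t]=\ell(0)$, has such a version.
\end{corollary}

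The proof also shows that one measure attains the supremum in \eqref{FM} at all dates.

\begin{corollary}\label{attain}
For each $X\in L^\infty_T$ there is $Q\sim\PP$ such that $\pi_t(X)=K_t(X,Q)$ for every $t\in[0,T]$.
\end{corollary}

\begin{remark}
Strict monotonicity and (CON) cannot both be replaced by the weaker monotonicity and lower semicontinuity of \cite{FM}. The conditional essential supremum satisfies those weaker axioms, and for $X=\one_{\{W^1_{T/2}>0\}}$ its value process jumps at $T/2$ with positive probability.
\end{remark}

\section{Preliminary results}\label{S3}

We use standard stochastic calculus \cite{Protter}. In the Brownian filtration, local martingales are stochastic integrals of $W$, and c\`adl\`ag adapted processes are predictable and locally bounded. A nonnegative c\`adl\`ag supermartingale with strictly positive terminal value has paths bounded away from zero.

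\subsection{Properties of $\pi_t$}

\begin{lemma}\label{basic}
$\pi_t(X)$ is the only $Y\in L^\infty_t$ with $\pi(Y\one_A)=\pi(X\one_A)$ for all $A\in\F_t$. The map $\pi_t$ is monotone and preserves bounded a.s.\ convergence. Moreover $\pi_t(X-\delta)<\pi_t(X)$ for $\delta>0$, and $\pi_t(\frac{X+X'}2)\le\pi_t(X)\vee\pi_t(X')$.
\end{lemma}

\begin{proof}
The identity $\pi(\pi_t(X)\one_A)=\pi(X\one_A)$ follows from (NOR), (REG) and (TC). If $Y,Y'\in L_t^\infty$ satisfy $\pi(Y\one_A)\le\pi(Y'\one_A)$ for all $A\in\F_t$, then $Y\le Y'$, by (MON) with $A=\{Y>Y'\}$. This gives uniqueness, monotonicity and, with (QCO), the last inequality.

For $A=\{\pi_t(X-\delta)=\pi_t(X)\}$ we have $\pi((X-\delta)\one_A)=\pi(X\one_A)$, so $A$ is null. If $X_n\to X$ monotonically, then $\lim\pi_t(X_n)$ satisfies the characterizing identity by (CON). A general sequence lies between $\inf_{j\ge n}X_j$ and $\sup_{j\ge n}X_j$.
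\end{proof}

The following auxiliary result is proved in Section \ref{Ascale}.

\begin{proposition}\label{scale}
For $0<t\le T$ there are $\F_t$-measurable, convex, strictly increasing random functions $u_t:\R\to\R$, with $u_t(0)=0$, $u_t(1)=1$ and $u_T(y)=y$, having the following property. On the convex set $u_t(L_t^\infty)$, the map $\pi\circ u_t^{-1}$ is quasiconvex, and $u_s\circ\pi_s\circ u_t^{-1}$ is convex for $0<s<t$.
\end{proposition}

Put $Y^X_t=\pi_t(X)$ and $R^X_t=u_t(Y_t^X)$. For a constant $c$ we have $R^c=u(c)$. In particular $R^0=0$ and $R^1=1$.

\subsection{Properties of the dual variables}

Let $\mathbb T$ be the set of dyadic multiples of $T$ in $(0,T]$. The processes below play the role of the adjoint processes of \cite{EPQ}.

\begin{proposition}\label{defl}
For each $X\in L_T^\infty$ there is a strictly positive adapted process $(D^X_t)_{t\in\mathbb T}$, with $\E D^X_T=1$, such that $D^X(R^{X'}-R^X)$ is an $L^1$-bounded supermartingale for every $X'\in L^\infty_T$.
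\end{proposition}

\begin{proof}
For $Y\in L_t^\infty$ write $\xi_t(Y)=u_t(Y)-R^X_t$, and let $a_t=-\xi_t(Y^X_t-1)>0$. If $m\ge\|X\|_\infty+1$ and $|Y|\le m$, convexity of $u_t$ gives
\begin{equation}\label{dom}
-2m\,a_t\le\xi_t(Y)\le\xi_t(m),\qquad a_t\le\xi_t(m).
\end{equation}
For $\eta$ in the unit ball of $L^\infty_t$, define $Y[\eta]\in[Y^X_t-1,Y^X_t+1]$ by $\xi_t(Y[\eta])=a_t\eta$. We first construct $D$ on a finite grid $0<t_1<\dots<t_n=T$.

\emph{The first date.} Let $t=t_1$. The set $\mathcal C=\{\eta:\pi(Y[\eta])<\pi(X)\}$ is convex and does not contain $0$. It contains every nonzero $\eta\le0$ of the ball, so it has interior points. Separation gives a nonzero continuous linear functional $\mu$ with $\mu\le0$ on $\mathcal C$, and $\mu$ is positive. Given $\delta\in(0,1)$, (CON) shows that $\one_A-\delta\in\mathcal C$ when $\PP(A)$ is small. Then $\mu(\one_A)\le\delta\mu(1)$. Hence $\mu$ has a density, which we write as $D_ta_t$.

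Let $Y\in L_t^\infty$ satisfy $\pi(Y)<\pi(X)$. Let $Y_j$ equal $Y$ on $\{|\xi_t(Y)|\le ja_t\}$ and $Y^X_t$ elsewhere. For large $j$ we have $\pi(Y_j)<\pi(X)$. By quasiconvexity and (MON), $\xi_t(Y_j)/(2ja_t)-\delta\in\mathcal C$ for small $\delta>0$. Thus $\E[D_t\xi_t(Y_j)]\le0$. Fatou's lemma and \eqref{dom} give
\begin{equation}\label{support}
\E[D_t\xi_t(Y)]\le0\quad\text{whenever }\pi(Y)<\pi(X).
\end{equation}
Apply this to $Y=m\one_A+(Y^X_t-1)\one_{A^c}$, for finitely many small sets $A\in\F_t$ covering $\Omega$. It follows that $D_t\xi_t(m)$ is integrable.

\emph{From a date $s$ to the next date $t$.} Put $F(Y)=\E[D_s\xi_s(\pi_sY)]$ for $Y\in L^\infty_t$. This functional is finite, monotone, continuous under bounded convergence, convex in $\xi_t(Y)$, and zero at $Y_t^X$. The bounded convex function $\eta\mapsto F(Y[\eta])$ has a subgradient $\mu$ at $0$. It is positive, and $\mu(\one_A)\le F(Y[\one_A])\to0$ as $\PP(A)\to0$. Write its density as $D_ta_t$. Convexity and the same truncation give
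\[
\E[D_t\xi_t(Y)]\le F(Y)\qquad(Y\in L_t^\infty).
\]
So integrability and \eqref{support} pass from $s$ to $t$. Replacing $Y$ by $Y\one_A+Y^X_t\one_{A^c}$, with $A\in\F_s$, gives the supermartingale inequality.

Using $X'=X-1$ we find $\E D_T\ge\E[D_{t_1}(R^X_{t_1}-R^{X-1}_{t_1})]>0$. We normalize so that $\E D_T=1$.

\emph{Refining the grid.} Given $m$ as above and $\delta>0$, there is $\alpha>0$ such that
\[
\pi(m\one_A+(X-\delta)\one_{A^c})<\pi(X)\quad\text{whenever }\PP(A)\le\alpha .
\]
For such $A\in\F_t$, \eqref{support} and the supermartingale property yield
\[
\E[D_t\xi_t(m)\one_A]\le\E[D_t(R_t^X-R_t^{X-\delta})]\le\delta .
\]
As $\F_t$ is atomless, the variables $D_t\xi_t(m)$ are bounded in $L^1$ and uniformly integrable, over all dates and grids. Take grids increasing to $\mathbb T$. By Koml\'os' lemma and diagonalization, forward convex combinations of the processes $D$ converge a.s.\ at every $t\in\mathbb T$. By \eqref{dom}, all the inequalities above and the normalization pass to the limit.

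Suppose finally that $A=\{D_t=0\}$ is not null. For small $\delta>0$, the variable $X'=X-\one_A+\delta\one_{A^c}$ satisfies $\pi(X')<\pi(X)$. Then \eqref{support} gives
\[
0\ge\E[D_t(R_t^{X+\delta}-R_t^X)]\ge\delta,
\]
a contradiction.
\end{proof}

We now take right limits along $\mathbb T$ at each $t\in[0,T)$, leaving terminal values unchanged. The supermartingales above become c\`adl\`ag supermartingales on $[0,T]$. In particular $D^0=D^0(R^1-R^0)$ has paths bounded away from zero. So
\[
R^X=\frac{D^0R^X}{D^0}\qquad\text{and}\qquad D^X=D^X(R^1-R^X)-D^X(R^0-R^X)
\]
have right limits, and these limits are c\`adl\`ag semimartingales. \emph{From now on $R^X$, $D^X$ and $u(c)=R^c$ denote these limits.}

Consider the nonnegative supermartingales $D^X(R^{X+1}-R^X)$. They show that $D^X$ and $u(c+1)-u(c)$ have paths bounded away from zero. Convexity extends $u$ from rational to real arguments. Thus $u$ is a scale, and on every compact interval its slopes are pathwise bounded above and away from zero, uniformly in $t$.

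It follows that $\pi_s(X)\to u_t^{-1}(R^X_t)$ as $s\downarrow t$ in $\mathbb T$. By (CON) and Lemma \ref{basic}, this limit is a version of $\pi_t(X)$. We denote this c\`adl\`ag version by $Y^X$.

\subsection{On $R^X$ and a first equation}

Write
\[
dR^X=-f^Xdt-dV^X+\zeta^XdW,\qquad dD^X=D^X_-(\beta^Xdt+dB^X+q^XdW).
\]
Here $V^X$ and $B^X$ have finite variation and are singular with respect to $dt$; they may jump. The finite variation part of $D^X(R^{X'}-R^X)$ is nonincreasing. Integration by parts therefore gives
\begin{align}
f^{X'}&\ge f^X+\beta^X(R^{X'}-R^X)+q^X\cdot(\zeta^{X'}-\zeta^X),\label{sub1}\\
dV^{X'}&\ge dV^X+(R^{X'}-R^X)\,dB^X.\label{sub2}
\end{align}
Fix an integer $m\ge4$ and put $I=[-m,m]$.

\begin{lemma}\label{sing}
There are a nondecreasing c\`adl\`ag adapted process $\kappa$ and a predictable field $\Gamma_t(y)$, $y\in I$, with
\[
\Gamma(0)=0,\qquad|\Gamma(y)-\Gamma(y')|\le|u(y)-u(y')|,
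\]
such that $|dB^X|\le d\kappa$ and $dV^X=\Gamma(Y^X)\,d\kappa$ whenever $|X|\le m$. The process $Y^X$ is continuous.
\end{lemma}

\begin{proof}
By \eqref{sub2}, $dV^X\ge R^XdB^0$. Using \eqref{sub2} again with $X'=\pm(m+1)$, we get $|dB^X|\le d\kappa$ for
\[
d\kappa=\frac{|dV^{m+1}|+|dV^{-m-1}|+(u(m)-u(-m))\,|dB^0|}{u(-m)-u(-m-1)} .
\]
Exchanging $X$ and $X'$ in \eqref{sub2} now gives
\[
|d(V^X-V^{X'})|\le|R^X-R^{X'}|\,d\kappa\qquad(|X|,|X'|\le m).
\]
Since $V^0=0$, we may define $\Gamma(c)=dV^c/d\kappa$ for rational $c\in I$. Set it to zero on the $d\kappa\otimes d\PP$-null set where the Lipschitz bounds fail, and extend it by continuity. The last inequality, applied to all rational $X'=c$, shows that $dV^X/d\kappa=\Gamma(Y^X)$.

Thus the jump of $R^X$ at $t$ equals $u_t(c)-u_{t-}(c)$ evaluated at $c=Y^X_t$. This means $R^X_{t-}=u_{t-}(Y^X_t)$, so $Y^X_{t-}=Y^X_t$.
\end{proof}

Put $e^X=\beta^XR^X+q^X\cdot\zeta^X-f^X$ and
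\[
\ell^X(r,\zeta)=\beta^Xr+q^X\cdot\zeta-e^X .
\]
Then \eqref{sub1} reads $f^{X'}\ge\ell^X(R^{X'},\zeta^{X'})$. The choices $X'=0,1$ give $e^X\ge0$ and $\beta^X\le e^X$. Also $e^0=0$.

The next lemma takes the place of a domination assumption. For cash additive maps, related restrictions on growth appear in \cite{DHB}.

\begin{lemma}\label{growth}
Let $\Phi_n=\esssup_X(|q^X-q^0|^2-ne^X)\ge0$. Almost surely, $\int_0^T\Phi_n\,dt<\infty$ for all large $n$.
\end{lemma}

\begin{proof}
Let $A$ be the event that all these integrals are infinite. Since $\Phi_n$ decreases, it suffices to show that $A$ is null.

Fix an integer $j\ge2$. Paste finitely many triples $(\beta^X,q^X,e^X)$ along predictable sets so as to approximate $\Phi_{j^3}$ from below. We obtain $(\beta,q,e)$ with $|q-q^0|^2\ge j^3e$, and with $\int_0^T|q-q^0|^2dt\ge j$ on $A$ outside a set of probability at most $1/j$. Let $N=\int(q-q^0)\,dW$ and
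\[
H=\exp\Big(N-\tfrac12\langle N\rangle+\int\big(\beta-\beta^0-q^0\cdot(q-q^0)\big)dt\Big).
\]
As soon as $\langle N\rangle$ or $H$ reaches $j$, replace the triple by $(\beta^0,q^0,0)$. Then $H\le j$ and $\int_0^Te\,dt\le j^{-2}$.

Since $\beta\le e$, we have $\log H\le\Xi_j-\langle N\rangle/8$, where
\[
\Xi_j=\sup_t\big(N_t-\tfrac18\langle N\rangle_t\big)+1+\int_0^T(|\beta^0|+|q^0|^2)\,dt .
\]
The supremum exceeds $x$ with probability at most $\exp(-x/4)$. So $\Xi_j<\log j$ with probability tending to one. On this event $H$ does not reach $j$, and $H_T\le j\exp(-j/8)$ if $\langle N\rangle_T=j$. Consequently
\[
X_j:=-\one_{A\cap\{H_T\le1/j\}}\longrightarrow-\one_A\quad\text{in probability}.
\]

The process $D=D^0H$ satisfies $dD=D_-(\beta\,dt+dB^0+q\,dW)$. By \eqref{sub1} and \eqref{sub2}, $DR^{X_j}-\int De\,dt$ is a local supermartingale. Changing time by $\int e\,dt$ and applying optional sampling to $D^0$ gives
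\[
\E\int_0^TDe\,dt\le j\cdot j^{-2}D^0_0 .
\]
Also $D_tR_t^{X_j}\ge jD^0_tR_t^{X_j}\ge-j\,\E[D^0_T|\F_t]$. So the local supermartingale is a supermartingale, and
\[
D_0^0\,u_0(\pi(X_j))\ge\E[D_TX_j]-D^0_0/j\ge-(1+D^0_0)/j .
\]
By (CON), $\pi(-\one_A)\ge0$. By (MON), $A$ is null.
\end{proof}

\begin{proposition}\label{G}
There is a predictable field $G(t,r,\zeta)$, independent of $m$, finite and convex on $u_t(\R)\times\R^d$, with the following properties. For every $X$, we have $f^X=G(R^X,\zeta^X)$, and $(\beta^X,q^X)$ is a subgradient of $G$ at this point.

There are also stopping times $\tau$, with $\PP(\tau=T)$ arbitrarily close to one, each with a constant $C$ and a predictable $h\ge0$ such that on $[0,\tau]$:
\begin{enumerate}
\item[(a)] the slopes of $u_t$ on $[-m-2,m+2]$ lie in $[1/C,C]$;
\item[(b)] $\kappa_\tau+\int_0^\tau h\,dt\le C$;
\item[(c)] $-h-\sqrt h\,|\zeta|\le G(r,\zeta)\le h+C|\zeta|^2$ for $r\in u_t([-m-1,m+1])$;
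\item[(d)] each subgradient $(\beta,q)$ at $(r,\zeta)$, with $r\in u_t(I)$, satisfies $|\beta|+|q|^2\le C(h+|\zeta|^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose countably many $X_i$, including $0$, which realize $\esssup_X\ell^X$ at every rational point. Let $G=\sup_i\ell^{X_i}$. This function is convex, and $G(R^X,\zeta^X)\le f^X$ for every $X$. Moreover
\[
G(r,\zeta)\ge\beta^0r+q^0\cdot\zeta,\qquad G(0,\zeta)\le q^0\cdot\zeta+\frac{\Phi_n}n+\frac n4|\zeta|^2 .
\]
By local boundedness and Lemma \ref{growth}, we can choose $n$ and $\tau$ so that (a) and (b) hold, with $h$ a sufficiently large multiple of
\[
\Phi_n+|\beta^0|+|q^0|^2+\sum_{c=\pm(m+2)}\big(|f^c|+|\zeta^c|^2\big).
\]
Every point in (c) is a convex combination of some $(0,\zeta')$ and one of the points $(u(c),\zeta^c)$, $c=\pm(m+2)$. The weight of the first is bounded below, by (a). This proves (c).

For (d), test the subgradient inequality at $(u(\pm(m+1)),\zeta)$ and at $(r,\zeta+\delta q)$, with a small constant $\delta>0$, and enlarge $C$.

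As $m$ and $\tau$ vary, (c) shows that $G$ is finite, hence continuous, on the open set $u_t(\R)\times\R^d$. So the inequality $\ell^X\le G$ extends from the rational points to this set. Since $\ell^X(R^X,\zeta^X)=f^X$, the first assertions follow.
\end{proof}

We have shown that for $|X|\le m$ the process $Y=Y^X$ solves
\begin{equation}\label{first}
R=u(Y),\qquad dR=-G(R,\zeta)\,dt-\Gamma(Y)\,d\kappa+\zeta\,dW .
\end{equation}
From now on $\tau$ is as in Proposition \ref{G}, and we may decrease it by further localization. The constant $C$ may change from line to line. We write $\|\xi\|^2=\E\int_0^\tau|\xi|^2dt$.

\begin{lemma}\label{unique}
If a continuous adapted $I$-valued process solves \eqref{first}, then $\int\zeta\,dW$ is a BMO martingale on $[0,\tau]$. Two such solutions with values in $[-m+1,m-1]$ which agree at $\tau$ agree on $[0,\tau]$.
\end{lemma}

\begin{proof}
Let $|R|\le C_0$ on $[0,\tau]$. It\^o's formula and the lower bound in (c) give
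\[
d(C_0-R)^2\ge\big(\tfrac12|\zeta|^2-Ch\big)dt-C\,d\kappa+d(\text{local martingale}).
\]
With (b), this proves the BMO bound.

Let $R,\tilde R$ correspond to two solutions. Put
\[
N=u(m)-\tilde R\in[1/C,C],\qquad x=(\tilde R-R)/N ,
\]
and let $z^N,z^x$ be their Brownian integrands. Choose a predictable subgradient $(\beta,q)$ of $G$ at $(\tilde R,\tilde\zeta)$. The $dt$-drift of $\tilde R-R$ is at least $-\beta(\tilde R-R)-q\cdot(\tilde\zeta-\zeta)$. That of $N$ is at most $-\beta N-q\cdot z^N$. On $\{x>0\}$, the quotient rule therefore bounds the $dt$-drift of $x$ below by
\[
-(q+z^N/N)\cdot z^x .
\]
The rest of the finite variation part of $x$, jumps included, is bounded in modulus by $C|x|\,d\kappa$. Also $x$ and $x_-$ have the same sign, because both solutions are continuous.

By (d), $\int(q+z^N/N)\,dW$ is BMO on $[0,\tau]$. Its stochastic exponential is thus the density process of some $Q\sim\PP$ \cite[Theorem 2.3]{Kaz}. Let $H$ solve $dH=CH_-d\kappa$ with $H_0=1$. By Tanaka's formula, $Hx^+$ is a bounded $Q$-submartingale. It vanishes at $\tau$, so $\tilde R\le R$. The reverse inequality follows by symmetry.
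\end{proof}

\section{Proof of the main results}\label{S4}

\subsection{Outline of the proof}

Let $\sigma(c)=\zeta^c$ be the volatility of $u(c)$. If $u$ and $\sigma$ were smooth in $c$, the It\^o--Wentzell formula would turn \eqref{first} into
\[
dY=-g(t,Y,Z)\,dt-\frac{u''(Y)}{2u'(Y)}|Z|^2dt+Z\,dW,
\]
where $\zeta=\sigma(Y)+u'(Y)Z$ and
\begin{equation}\label{driver}
g(t,y,z)=\frac{G\big(u(y),\sigma(y)+u'(y)z\big)-G\big(u(y),\sigma(y)\big)+\sigma'(y)\cdot z}{u'(y)} .
\end{equation}
We mollify in three steps.

\begin{enumerate}
\item[I] The second differences of $u$ are nonnegative, and \eqref{sub1}--\eqref{sub2} bound their drifts from above. This bounds their volatilities, which are the second differences of $\sigma$.
\item[II] Summing over dyadic mesh sizes, the mollified term $\sigma'(Y)\cdot Z$ is controlled by the square root of the curvature term. The curvature term has a sign, so the mollified equation controls it in turn by the term $\sigma'(Y)\cdot Z$. Both are therefore bounded.
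\item[III] All terms except the curvature term then converge by dominated convergence. So the curvature term converges too, and its limit is $\LL(Y)$.
\end{enumerate}

\subsection{Details}

The following lemma carries out Steps I and II. It is proved in Section \ref{Akey}.

\begin{lemma}\label{key}
(a) There is a predictable field $\sigma_t(y)$, continuous in $y\in\R$, such that $\zeta^c=\sigma(c)$ for every constant $c$. There is $w\ge0$ with $\|w\|<\infty$ such that, on $[0,\tau]$ and for $|y|,|y'|\le m-1$,
\[
|\sigma(y)|\le Cw,\qquad|\sigma(y)-\sigma(y')|\le Cw\,|y-y'|^{2/3}.
\]

(b) Let $Y$ and $\xi$ be predictable, with $|Y|\le m-3$ and $\|\xi\|<\infty$. For $n\ge2$ put
\begin{gather*}
\mu_n=2^{-n}+u''\big([Y-2^{2-n},Y+2^{2-n}]\big),\qquad \Lambda_n=2^n\,\E\int_0^\tau\mu_n|\xi|^2dt,\\
\Theta_n=2^n\sup_{|c-Y|\le2^{-n}}|\sigma(c)-\sigma(Y)| .
\end{gather*}
Suppose that, for some constant $C$ and all large $n$,
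\begin{equation}\label{absorb}
\Lambda_n\le C+C\,\E\int_0^\tau\max_{2\le j\le n}\Theta_j\,|\xi|\,dt .
\end{equation}
Then $\E\int_0^\tau\sup_n\Theta_n|\xi|\,dt<\infty$. Moreover, a.e.\ on $\{\xi\ne0\}\cap[0,\tau]$, both $u_t$ and $\sigma_t$ are differentiable at $Y_t$.
\end{lemma}

We define $g$ by \eqref{driver}, putting $\sigma'(y)=0$ where this derivative does not exist. On the null set of $(t,\omega)$ where the properties of $G$ or $\sigma$ fail, we put $g=0$. Then $g$ is a driver and does not depend on $m$.

\begin{proposition}\label{forward}
If $Y$ is a continuous semimartingale with $|Y|\le m-3$, then $u(Y)$ is a semimartingale.
\end{proposition}

\begin{proof}
Let $\int Z\,dW$ be the martingale part of $Y$. Localize so that $\langle Y\rangle$ and the total variation of the drift of $Y$ are bounded on $[0,\tau]$. Put $R^\varepsilon=\int k_\varepsilon(Y-c)u(c)\,dc$. The product rule and stochastic Fubini give
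\begin{align*}
dR^\varepsilon={}&\int k_\varepsilon(Y-c)\,du(c)\,dc+(k_\varepsilon*u'_{t-})(Y)\,dY\\
&+\tfrac12(k_\varepsilon*u'')(Y)|Z|^2dt+Z\cdot\Big(\int k_\varepsilon'(Y-c)\big(\sigma(c)-\sigma(Y)\big)dc\Big)dt .
\end{align*}
The first two terms have square integrable martingale parts. By Proposition \ref{G} and Lemma \ref{key}(a), their drifts have expected variation bounded uniformly in $\varepsilon$.

Take $\varepsilon=2^{3-n}$. The third integrand is at least $C^{-1}(2^n\mu_n-1)|Z|^2$, and the fourth has modulus at most $C\Theta_{n-3}|Z|$. Since $R^\varepsilon$ is bounded, taking expectations at $\tau$ yields \eqref{absorb} with $\xi=Z$. By Lemma \ref{key}(b), the fourth term has bounded expected variation. So has the third, because it is nondecreasing.

The processes $R^\varepsilon$ thus have bounded mean variation on $[0,\tau]$, and they converge uniformly to $u(Y)$. The limit is a c\`adl\`ag quasimartingale, hence a semimartingale by Rao's theorem. Finally let $\PP(\tau=T)\to1$.
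\end{proof}

\begin{proposition}\label{backward}
Let $Y$ be continuous and adapted, with $|Y|\le m-3$, and suppose that $R=u(Y)$ is a semimartingale. Define $\zeta$ and the finite variation process $J$ by
\[
dR=-G(R,\zeta)\,dt-\Gamma(Y)\,d\kappa+\zeta\,dW+dJ,\qquad J_0=0 .
\]
Then $Y$ is a semimartingale, the conclusions of Theorem \ref{main}(i) hold for it, and
\begin{equation}\label{ito}
dY=-g(t,Y,Z)\,dt-d\LL(Y)+Z\,dW+b\,dJ .
\end{equation}
Here $b=\frac12\big(1/u'(Y)+1/u'(Y-)\big)>0$, where $u'(y-)$ is the left derivative in $y$.
\end{proposition}

\begin{proof}
The jump of $R$ at $t$ is $u_t(Y_t)-u_{t-}(Y_t)=-\Gamma(Y_t)\Delta\kappa_t$. So $J$ is continuous. Localize so that $\int|\zeta|^2dt$ and the variation of $J$ are bounded on $[0,\tau]$, and put $\xi=\zeta-\sigma(Y)$.

Let $\bar k_\varepsilon$ be the distribution function of $k_\varepsilon$, and set
\[
x(c)=R-u(c),\qquad Y^\varepsilon=-m+2+\int_{-m+2}^{m-2}\bar k_\varepsilon(x(c))\,dc .
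\]
Both $x(c)$ and its left limit in time have the sign of $Y-c$ and modulus at least $|Y-c|/C$. Hence $|Y^\varepsilon-Y|\le C\varepsilon$, and all integrals in $c$ below are concentrated on $|c-Y|\le C\varepsilon$. We take $\varepsilon$ small enough that $C\varepsilon<1/4$.

Apply It\^o's formula for each $c$ and integrate in $c$. In the second order term, write $\zeta-\sigma(c)=\xi-(\sigma(c)-\sigma(Y))$ and expand the square. This gives
\begin{equation}\label{moll}
dY^\varepsilon=Z^\varepsilon dW-\big(f^\varepsilon+\theta^\varepsilon\cdot\xi+a^\varepsilon|\xi|^2\big)dt+b^\varepsilon dJ+d\rho^\varepsilon,
\end{equation}
where
\begin{align*}
b^\varepsilon&=\int k_\varepsilon(x(c))\,dc,\qquad Z^\varepsilon=\int k_\varepsilon(x(c))\big(\zeta-\sigma(c)\big)dc,\\
f^\varepsilon&=\int k_\varepsilon(x(c))\big(G(R,\zeta)-G(u(c),\sigma(c))\big)dc,\\
\theta^\varepsilon&=\int k_\varepsilon'(x(c))\big(\sigma(c)-\sigma(Y)\big)dc,\\
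a^\varepsilon&=-\frac12\int k'_\varepsilon(x(c))\,dc=\frac12\int k_\varepsilon(x(c))\,\nu(dc).
\end{align*}
The last equality is an integration by parts in $c$.

The remainder $\rho^\varepsilon$ has two parts. The first has density
\[
\frac12\int k_\varepsilon'(x(c))\,|\sigma(c)-\sigma(Y)|^2dc,
\]
whose modulus is at most $C\varepsilon^{1/3}w^2$. The second collects the terms in $d\kappa$ and the jumps. For fixed $c$ these vanish unless $|c-Y|\le C\varepsilon$, and then they are bounded by $\|k_\varepsilon\|_\infty|\Gamma(Y)-\Gamma(c)|\,d\kappa\le C\,d\kappa$. Their integral in $c$ is at most $C\varepsilon\,d\kappa$. So the expected variation of $\rho^\varepsilon$ tends to zero.

We also have
\[
b^\varepsilon\le C,\qquad|Z^\varepsilon|\le C(|\zeta|+w),\qquad|f^\varepsilon|\le C(h+|\zeta|^2+w^2).
\]
As $k$ is even, $b^\varepsilon\to b$. By continuity of $\sigma$ and $G$,
\[
Z^\varepsilon\to Z:=b\,\xi,\qquad f^\varepsilon\to b\big(G(R,\zeta)-G(R,\sigma(Y))\big).
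\]

Let $C_1\ge1$ be the constant in Proposition \ref{G}(a), and take $\varepsilon=C_12^{3-n}$. Since $\nu\ge C_1^{-2}u''$ on $I$, we have $a^\varepsilon\ge C^{-1}(2^n\mu_n-1)$. Also $|\theta^\varepsilon|\le C\Theta_{n-n_0}$ for a fixed $n_0\ge0$. Taking expectations in \eqref{moll} gives \eqref{absorb}, so Lemma \ref{key}(b) applies.

For every small $\varepsilon$, the term $|\theta^\varepsilon\cdot\xi|$ is therefore dominated by the integrable process $C\sup_n\Theta_n|\xi|$. On $\{\xi\ne0\}$, both $u$ and $\sigma$ are differentiable at $Y$. There $b=1/u'(Y)$, and the substitution $c=Y+\varepsilon s$ gives
\[
\theta^\varepsilon\longrightarrow\sigma'(Y)\int k'(-u'(Y)s)\,s\,ds=\frac{\sigma'(Y)}{u'(Y)^2}.
\]
On $\{\xi=0\}$ we have $Z=0$ and $f^\varepsilon\to0$. In both cases $\xi=u'(Y)Z$. Thus $f^\varepsilon+\theta^\varepsilon\cdot\xi\to g(t,Y,Z)$ in $L^1(dt\otimes d\PP)$ on $[0,\tau]$.

Every term of \eqref{moll} other than $\int a^\varepsilon|\xi|^2dt$ has now been shown to converge uniformly in probability. So this term converges as well, to a continuous nondecreasing process. Hence $Y$ is a semimartingale with $d\langle Y\rangle=|Z|^2dt$, and the limit is the one in \eqref{LT}. This proves \eqref{ito} on $[0,\tau]$, and therefore on $[0,T]$. No other term of \eqref{ito} involves $k$, so $\LL(Y)$ does not depend on $k$.
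\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $m$ so that the bounded processes under consideration have modulus at most $m-3$. Part (i) follows from Propositions \ref{forward} and \ref{backward}.

The process $Y^X$ is continuous and solves \eqref{first}. Proposition \ref{backward}, with $J=0$, shows that it is a semimartingale satisfying \eqref{BSDE}.

Let $Y$ be any bounded continuous solution of \eqref{BSDE}. By Proposition \ref{forward}, $u(Y)$ is a semimartingale. Comparing \eqref{BSDE} with \eqref{ito} gives $b\,dJ=0$, so $Y$ solves \eqref{first}. Put $X'=Y_\tau$. By (NOR) and (REG), $\pi_t(X')=X'$ on $\{\tau\le t\}$. By continuity, $Y^{X'}_\tau=Y_\tau$. Lemma \ref{unique} then gives
\[
Y_t=\pi_t(Y_\tau)\quad\text{on }\{t\le\tau\}.
\]
Choose such stopping times $\tau_j$ with $\sum_j\PP(\tau_j<T)<\infty$. Then $Y_{\tau_j}\to X$ boundedly and a.s., so $Y_t=\pi_t(X)$ by Lemma \ref{basic}.
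\end{proof}

\begin{proof}[Proof of Corollary \ref{CCE}]
The function $y\mapsto\E[U(y)|\F_t]$ has a finite, convex, strictly increasing version. Hence $\pi_t(X):=Y_t$ exists, is unique, and is bounded by $\|X\|_\infty$. Uniqueness and the tower property give (NOR), (REG) and (TC). The map $\pi$ is a continuous strictly increasing function of $\E[U(X)]$, which gives (MON), (CON) and (QCO). So Theorem \ref{main} applies. For the last assertion take $U(y)=\ell(y-\xi)$ and $X=\xi$, so that $Y=-\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{attain}]
Let $dQ/d\PP=D_T^X$. If $\E_Q[\xi|\F_t]\ge\E_Q[X|\F_t]$, then
\[
D^X_t(R^\xi_t-R_t^X)\ge\E[D_T^X(\xi-X)|\F_t]\ge0 .
\]
So $\pi_t(\xi)\ge\pi_t(X)$, with equality for $\xi=X$.
\end{proof}

\section{Appendix}

\subsection{Proof of the key Lemma \ref{key}}\label{Akey}

\begin{proof}[Proof of (a)]
Put $\sigma(c)=\zeta^c$ for dyadic $c$. For $n\ge0$ let $\varepsilon=2^{-n}$ and $\mathbb D_n=\varepsilon\mathbb Z\cap[-m+1,m-1]$. For $c\in\mathbb D_n$ define
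\[
p^n_c=\frac{u(c+\varepsilon)+u(c-\varepsilon)-2u(c)}\varepsilon,\qquad v^n_c=\frac{\sigma(c+\varepsilon)+\sigma(c-\varepsilon)-2\sigma(c)}\varepsilon .
\]
Then $p^n_c\ge0$, and the sum over $c$ telescopes to a difference of slopes. So on $[0,\tau]$
\begin{equation}\label{mass}
\sum_c(p_c^n+\varepsilon)\le C,\qquad\sum_c(p^n_c+\varepsilon)^{1/2}\le C2^{n/2}.
\end{equation}

Fix $c$ and omit the indices. Add \eqref{sub1} for $X=c$ and $X'=c\pm\varepsilon$, and do the same with \eqref{sub2}. Since $|dB^c|\le d\kappa$, we get
\[
dp\le\big(|\beta^c|\,p+|q^c|\,|v|\big)dt+p\,d\kappa+v\,dW .
\]
Let $\phi=(p+\varepsilon)^{1/2}$. Its jumps satisfy $\Delta\phi=\Delta p/(\phi+\phi_-)\le\phi\,\Delta\kappa$. Also
\[
\frac{|q^c||v|}{2\phi}\le\frac{|v|^2}{16\phi^3}+|q^c|^2\phi .
\]
It\^o's formula therefore gives
\[
d\phi\le\Big((|\beta^c|+|q^c|^2)\phi-\frac{|v|^2}{16\phi^3}\Big)dt+\phi\,d\kappa+\frac v{2\phi}\,dW .
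\]
Set
\[
S_n=\max_{c\in\mathbb D_n}|\sigma(c)|,\qquad w_n^2=\sum_{c\in\mathbb D_n}\frac{|v^n_c|^2}{(p_c^n+2^{-n})^{3/2}} .
\]
By Lemma \ref{unique}, $\|S_n\|<\infty$ and the stochastic integrals above are martingales on $[0,\tau]$. Take expectations and sum over $c$. By \eqref{mass} and Proposition \ref{G}(b),(d),
\begin{equation}\label{wn}
\|w_n\|\le C2^{n/4}(1+\|S_n\|).
\end{equation}

A point of $\mathbb D_n\setminus\mathbb D_{n-1}$ has both neighbours in $\mathbb D_{n-1}$, and $|v_c^n|\le Cw_n$. Hence $S_n\le S_{n-1}+C2^{-n}w_n$. With \eqref{wn}, this gives
\[
(1-C2^{-3n/4})(1+\|S_n\|)\le1+\|S_{n-1}\|.
\]
So $\sup_n\|S_n\|<\infty$ and $\|w_n\|\le C2^{n/4}$. Define $w^2=S_0^2+\sum_n2^{-2n/3}w_n^2$. Then $\|w\|<\infty$, and
\begin{equation}\label{vp}
|v^n_c|\le2^{n/3}\,w\,(p^n_c+2^{-n})^{3/4}\qquad(n\ge0,\ c\in\mathbb D_n).
\end{equation}

Let $\sigma^n$ be the piecewise linear interpolation of $\sigma$ on $\mathbb D_n$. On a cell of $\mathbb D_{n-1}$ with midpoint $c$, the difference $\sigma^n-\sigma^{n-1}$ is a tent function with peak $-2^{-n-1}v^n_c$. By \eqref{vp}, its supremum norm is at most $C2^{-2n/3}w$ and its Lipschitz constant is at most $C2^{n/3}w$. So $\sigma^n$ converges uniformly. The limit is bounded by $Cw$, and its increment over a distance $\delta$ is at most
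\[
Cw\sum_{n\ge0}\min\big(2^{-2n/3},\,2^{n/3}\delta\big)\le Cw\,\delta^{2/3}.
\]
Since $m$ and $\tau$ are arbitrary, $\sigma$ extends continuously to $\R$. Letting dyadic $c_j\to c$ in equation \eqref{first} for the constants $c_j$, dominated convergence gives $\zeta^c=\sigma(c)$.
\end{proof}

\begin{proof}[Proof of (b)]
Put $\delta_n=2^{n/3}w\,\mu_n^{3/4}$. Let $j\ge n$ and $c\in\mathbb D_j$, with $|c-Y|\le2^{1-n}$. Since $p^j_c\le u''([c-2^{-j},c+2^{-j}])$, we have $p^j_c+2^{-j}\le\mu_n$. By \eqref{vp},
\begin{equation}\label{near}
|v^j_c|\le2^{(j-n)/3}\delta_n .
\end{equation}
Let $\eta_n$ be the right derivative of $\sigma^n$ at $Y$. Then $|\eta_1|\le Cw$, and \eqref{near} gives $|\eta_n-\eta_{n-1}|\le\delta_n$.

The slope of $\sigma^n$ changes by $v_c^n$ at a grid point $c$. On $[Y-2^{-n},Y+2^{-n}]$ we also have
\[
|\sigma-\sigma^n|\le\sum_{j>n}2^{-j}2^{(j-n)/3}\delta_n\le C2^{-n}\delta_n .
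\]
Consequently
\begin{equation}\label{taylor}
|\sigma(c)-\sigma(Y)-\eta_n(c-Y)|\le C2^{-n}\delta_n\qquad(|c-Y|\le2^{-n}),
\end{equation}
and $\Theta_n\le Cw+C\sum_{j=2}^n\delta_j$.

Since $\mu_j\le C$, each $\Lambda_j$ is finite, and the Cauchy--Schwarz inequality gives
\[
\E\int_0^\tau\delta_j|\xi|\,dt\le2^{j/3}\|w\|\Big(\E\int_0^\tau\mu_j^{3/2}|\xi|^2dt\Big)^{1/2}\le C2^{-j/6}\Lambda_j^{1/2}.
\]
Let $\Lambda_n^*=\max_{j\le n}\Lambda_j$. Assumption \eqref{absorb} now yields $\Lambda^*_n\le C+C(\Lambda_n^*)^{1/2}$. So $\sup_n\Lambda_n<\infty$.

It follows that $\sum_j\delta_j|\xi|$ and $\sum_j\mu_j|\xi|^2$ are integrable on $[0,\tau]$. This proves the bound on $\sup_n\Theta_n$. On $\{\xi\ne0\}$ we have $\mu_n\to0$, so $u''$ has no atom at $Y$ and $u$ is differentiable there. On the same set $\sum_j\delta_j<\infty$. Thus $\eta_n$ converges, and by \eqref{taylor} its limit is the derivative of $\sigma$ at $Y$.
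\end{proof}

\subsection{On the convex scale}\label{Ascale}

We use a conditional form of the least concave representations of de Finetti \cite{dF} and Debreu \cite{Debreu}. The principle that separability turns quasiconvexity into convexity goes back, for sums, to Debreu and Koopmans \cite{DK}.

\begin{proof}[Proof of Proposition \ref{scale}]
Fix $t>0$. For $Y,Y'\in L_t^\infty$ put
\[
M(Y,Y')=\esssup\Big\{\pi_t\Big(\frac{X+X'}2\Big)\ \Big|\ \pi_t(X)\le Y,\ \pi_t(X')\le Y'\Big\}.
\]
By (REG), this family is directed upwards and $M$ commutes with pasting along sets of $\F_t$. The map $M$ is symmetric and monotone, and $\frac12(Y+Y')\le M(Y,Y')\le Y\vee Y'$.

The map $M$ is also continuous along increasing sequences $Y_n\uparrow Y$, $Y_n'\uparrow Y'$. Indeed, let $(X,X')$ be admissible for $(Y,Y')$. By Lemma \ref{basic}, $(X-\delta,X'-\delta)$ is admissible for $(Y_n,Y_n')$ on sets of $\F_t$ increasing to $\Omega$. Now let $\delta\downarrow0$.

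\emph{Step 1: chains.} Call $y_0,\dots,y_N\in L_t^\infty$ a chain if $y_i\ge M(y_{i-1},y_{i+1})$ for $0<i<N$. We claim that a chain satisfies
\begin{equation}\label{chain}
y_i\ge M(y_{i-j},y_{i+j})\qquad(0\le i-j\le i+j\le N).
\end{equation}
The sets $\mathcal A_l=\{X:\pi_t(X)\le y_l\}$ are nonempty and norm closed, and $\mathcal A_l\supseteq\frac12(\mathcal A_{l-1}+\mathcal A_{l+1})$. Choose any $X_l\in\mathcal A_l$ for $i-j\le l\le i+j$. Keep the two ends fixed, and repeatedly replace the other terms by the averages of their neighbours. The iterates stay in the sets $\mathcal A_l$ and converge in norm to the linear interpolation of the ends. This proves \eqref{chain}.

Start from $y_0=Y$, $y_N=Y'$ and $y_i=Y\wedge Y'$ otherwise, and iterate $y_i\leftarrow M(y_{i-1},y_{i+1})$ for $0<i<N$. The iterates increase to a chain $\gamma^N\le Y\vee Y'$ which satisfies the defining inequalities with equality. Every chain with these ends is concave in $i$, hence at least $Y\wedge Y'$. By induction it dominates all the iterates. So $\gamma^N$ is the least chain with ends $Y,Y'$, and \eqref{chain} gives $\gamma^{Nj}_{ij}\ge\gamma^N_i$.

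For rational $\lambda\in[0,1]$ define the increasing limit $\gamma_\lambda(Y,Y')=\lim_n\gamma^{n!}_{\lambda n!}$. It satisfies
\begin{equation}\label{curve}
\gamma_{(\lambda+\lambda')/2}\ge M(\gamma_\lambda,\gamma_{\lambda'}),
\end{equation}
and it is the least family with this property and these ends. It is concave in $\lambda$, monotone in $(Y,Y')$, and commutes with pasting. By directedness, (TC), (CON) and (QCO), we have $\pi(M(Y,Y'))\le\pi(Y)\vee\pi(Y')$. Following the iteration and passing to the limit gives
\begin{equation}\label{qc}
\pi(\gamma_\lambda(Y,Y'))\le\pi(Y)\vee\pi(Y').
\end{equation}

\emph{Step 2: a concave homeomorphism.} Let $\psi_\lambda=\gamma_\lambda(-m,m)$, for a positive integer $m$. This function is concave, bounded by $m$ and equal to $m$ at $1$. So it is nondecreasing, and continuous at $1$.

If $A\in\F_t$ has small probability, then $Y'=m\one_A-(m+1)\one_{A^c}$ satisfies $\pi(Y')\le-m$. Moreover
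\[
\gamma_\lambda(-m,Y')\ge\psi_{0+}\one_A-(m+\lambda)\one_{A^c}\qquad(\lambda>0).
\]
Apply \eqref{qc} and let $\lambda\downarrow0$. By (CON) and (MON), $\psi_{0+}=-m$ on $A$. Since $\F_t$ is atomless, finitely many such sets cover $\Omega$.

Suppose that $\psi_a=m$ on $A\in\F_t$, for a rational $a\in(0,1)$. Minimality gives $\psi_{a\lambda}\ge\psi_\lambda$ on $A$. Hence $\psi_{a^j}=m$ on $A$ for all $j$, and $A$ is null. Thus $\psi$ extends to a concave increasing homeomorphism of $[0,1]$ onto $[-m,m]$.

\emph{Step 3: the scale.} For rational $a<b$ in $[0,1]$ we claim that
\begin{equation}\label{geo}
\gamma_\lambda(\psi_a,\psi_b)=\psi_{(1-\lambda)a+\lambda b}.
\end{equation}
The inequality $\le$ follows from minimality. For the converse, replace $\psi$ on $[a,b]$ by the left side. On any grid $\{i/N\}$ containing $a$ and $b$, the result is a chain: inside $(a,b)$ this follows from \eqref{curve}, and elsewhere the value is unchanged while the neighbours have not increased. So it dominates the least chain from $-m$ to $m$. Letting $N=n!\to\infty$ proves \eqref{geo}.

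By symmetry, pasting and monotone approximation from both sides, \eqref{geo} holds for all $\F_t$-measurable $a,b$ with values in $[0,1]$. In particular, the inverses $\psi^{-1}$ for different $m$ are affinely related on their common domain. After normalization they define a convex, strictly increasing $u_t:\R\to\R$, with $u_t(0)=0$, $u_t(1)=1$ and
\begin{equation}\label{mean}
u_t(\gamma_\lambda(Y,Y'))=(1-\lambda)u_t(Y)+\lambda u_t(Y').
\end{equation}
At $t=T$ the map $M$ is the arithmetic mean, so $u_T(y)=y$.

\emph{Step 4: convexity.} By \eqref{qc}, \eqref{mean} and (CON), $\pi\circ u_t^{-1}$ is quasiconvex. Since $M\le\gamma_{1/2}$, the map $u_t\circ\pi_t$ is midpoint convex on $L^\infty_T$. This holds at every positive date.

Let $0<s<t$ and $F=u_s\circ\pi_s$. Then $F$ is monotone, midpoint convex, continuous under bounded convergence, and $F\circ\pi_t=F$. Therefore
\[
F(M(Y,Y'))\le\tfrac12\big(F(Y)+F(Y')\big).
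\]
As $\gamma^N_i=M(\gamma^N_{i-1},\gamma^N_{i+1})$, the sequence $F(\gamma^N_i)$ is convex in $i$. In the limit,
\[
F(\gamma_\lambda(Y,Y'))\le(1-\lambda)F(Y)+\lambda F(Y').
\]
By \eqref{mean} and continuity, $F\circ u_t^{-1}$ is convex.
\end{proof}

\end{document}
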